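# A sharp sequence-length threshold for critical Cavender–Farris trees that may contain short edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let sites evolve under the Cavender–Farris model on an unknown binary tree with $n$ leaves. Suppose that all mutation probabilities lie in $[f,p^*]$, where $p^*=(1-2^{-1/2})/2$ is the critical value and $f=f(n)$ is at most a small absolute constant. We prove that the number of sites needed to recover the tree, in the worst case, is
$$(1+o(1))\,\frac{2\log^3 n}{27 f^2\log^2 2}.$$
With a fixed proportion fewer sites, every method fails on some tree with probability tending to one. With a fixed proportion more, a polynomial time method that is given the parameter range succeeds on every tree with probability tending to one. No assumption is made on the shape of the tree, and edge lengths are not discretized. For small $f$ we also find the sharp threshold whenever the upper limit on the mutation probabilities tends to $p^*$ and exceeds it by at most $O(1/\log n)$.

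**Keywords.** Phylogenetic trees, sequence length, Kesten–Stigum threshold, sharp threshold, ancestral reconstruction.

## 1 INTRODUCTION

How long must aligned sequences be if they are to determine the tree on which they evolved? Steel, Székely and Erdős [14] studied this question for the symmetric two-state model with mutation probabilities in an interval $[f,g]$. Their main theorem gives a polynomial time method that recovers any binary tree on $n$ species from $O(f^{-2}(1-2g)^{-432\log n}\log n)$ sites. The exponent was much reduced in [6]. The factor $f^{-2}$ is needed even for four species [13].

Later work found a phase transition at $p^*=(1-2^{-1/2})/2$, the value at which the leaves of a deep binary tree cease to carry information about its root [1, 7]. Mossel [9] showed that a power of $n$ is necessary for fixed $g>p^*$, and that $O(\log n)$ sites suffice for balanced trees when $g<p^*$ is fixed. Daskalakis, Mossel and Roch [5] extended the logarithmic bound to all trees with discretized edge lengths. Mihaescu, Hill and Rao [8] gave a faster method, and Roch and Sly [11] treated maximum likelihood.

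Less is known at the transition. The bound of [11] for $g=p^*$ is polynomial in $n$, and Theorem 1.6 of [9] yields $n^{o(1)}$ for balanced trees. We know of no published result that gives even the order of growth. Here we determine the required length asymptotically, including its leading constant, when $f$ is small.

**Notation:** Logarithms without a base are natural, and $[n]=\{1,\dots,n\}$. Vectors are multiplied coordinatewise. We write $\langle X,X'\rangle$ for the *average* of the coordinates of $XX'$, and $\|X\|^2=\langle X,X\rangle$. Limits are taken as $n\to\infty$, and $n$ is assumed large. Bernstein's inequality [3] says that an average of $N$ independent copies of $Y$, where $|Y-\mathbb EY|\le b$, exceeds its mean by $u$ with probability at most $\exp(-Nu^2/(2\operatorname{Var}Y+2bu/3))$.

**Definitions: (I) Trees.** The unknown tree $T$ has leaf set $[n]$ and internal degrees three. A *clade* is the vertex set of a component left by deleting an edge. The *branches* at a vertex $u$ are the components of $T-u$. For $u\ne v$, let $T(u|v)$ be the clade of vertices whose path to $v$ contains $u$.

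A *rooted tree* is a rooted binary tree whose leaves are distinct elements of $[n]$. We identify a node with the subtree below it, call its leaf set a *cluster*, and write $|P|$ for the number of leaves of $P$. The child containing the least leaf is drawn on the left. We root $T$ by inserting a node $v_0$ in the pendant edge of leaf 1, and write $T_v$ for the subtree below $v$.

**(II) The model.** At each site the vertices have states $\sigma_v=\pm1$. The state of leaf 1 is uniform. Independently of it and of each other, the *edge signs* $\sigma_u\sigma_v$, for $e=uv$, equal $-1$ with probability $p_e\in[f,g]$. Sites are independent, and only the leaves are observed. We also write $\sigma_v$ for the whole sequence at $v$.

Give $e$ the length $-\log(1-2p_e)$, and let $d$ be the path metric, with $v_0$ at distance zero from leaf 1. Then $\mathbb E[\sigma_u\sigma_v]=e^{-d(u,v)}$.

**(III) The critical range.** Put
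$$\theta=1-2g,\qquad \kappa=\frac1{2\theta^2},\qquad R_t=\frac{\kappa^{t+1}-1}{\kappa-1},\qquad R=R_{\log_2 n},$$
with $R_t=t+1$ if $\kappa=1$. Thus $R_{t+1}=\kappa R_t+1$. We assume throughout that, for a constant $\beta\ge0$,
$$g=g(n)\to p^*,\qquad \kappa^{\log_2 n}\le e^\beta. \tag{1}$$
Then $\kappa\to1$ and $R\to\infty$. Moreover $R_{t+c}=R_t+o(R)$ for fixed $c$, uniformly in $0\le t\le\log_2n$. Define
$$N_c=\frac1{2f^2}\max_h R_h^2\log\frac n{2^h}, \tag{2}$$
where $h$ runs over the integers from $0$ to $\log_2 n$. For $h=\lfloor\frac12\log_2n\rfloor$ we have $R\le R_{2h+2}=1+\kappa(1+\kappa^{h+1})R_h$. So, with $c_\beta>0$ depending only on $\beta$,
$$N_c\ge c_\beta f^{-2}R^2\log n. \tag{3}$$

**(IV) Required length.** For fixed $\epsilon\in(0,1)$, let $N_\epsilon(n)$ be the least $N$ for which some method, given $N$ sites, returns $T$ with probability at least $1-\epsilon$ for all $T$ and all $p_e\in[f,g]$.

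Our main result, Theorem 4, is that $N_\epsilon(n)\sim N_c$ under (1), provided that $f\le f_0(\beta)$. The upper bound is attained in polynomial time. At $g=p^*$ this replaces the bound of about $n^{150}/f^2$ in [14] by $(0.154\ldots+o(1))\log^3n/f^2$, and no method can do better.

Section 2 proves the lower bound and Section 3 the upper bound. Building a tree through estimated ancestral sequences is the approach of [9, 5, 8], and cancelling their bias by treating it as an extra edge comes from [5]. Comparing two trees through their common subtrees is an idea of [11]. To reach the exact constant we add three things: a local comparison that loses nothing in the error exponent, an asymptotically optimal ancestral estimator for unknown edge lengths, and a search that can use the same sites at every level.

## 2 A LOWER BOUND ON N FOR ALL METHODS

Consider a complete rooted tree of height $h$ with all $p_e=g$. Let $Y_h$ be the conditional expectation of the root state given the leaves. It has a symmetric distribution. Given root state $\sigma$, the leaf pattern has density $1+\sigma Y_h$ relative to its unconditional law. Adding an edge above the root replaces $Y_h$ by $\theta Y_h$.

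Put $s_h=\mathbb EY_h^2$ and $t_h=\mathbb EY_h^4/s_h$. Recursions for such quantities are classical [1, 2, 10]. We include the version that we need.

**Lemma 1** *If $n,h\to\infty$, then $t_h\to0$ and $s_h\le(2+o(1))/R_h$.*

**Proof.** Let $x,y$ be independent copies of $\theta Y_h$, and put $a=\mathbb Ex^2=\theta^2s_h$ and $a'=\mathbb Ex^4=\theta^2t_ha$. Two subtrees joined at a root have joint density $1+xy$ relative to the product of their laws, and $Y_{h+1}=(x+y)/(1+xy)$. Expanding in powers of $xy$ and using symmetry,
$$1-s_{h+1}=\mathbb E\frac{(1-x^2)(1-y^2)}{1+xy}\ge(1-a)^2+(a-a')^2.$$
Hence
$$\frac1{s_{h+1}}\ge\frac\kappa{s_h}+\frac14+\frac{(1-t_h)^2}4, \tag{4}$$
and in particular $s_h\le4/R_h$.

Since $|xy|\le\theta^2\le0.6$, we also have
$$s_{h+1}\ge\mathbb E[(x+y)^2(1-xy)]=2a-2a^2,$$
$$\mathbb EY_{h+1}^4=\mathbb E[(x+y)^4(1-3xy+O(x^2y^2))]\le2a'+O(a^2).$$
Thus $t_{h+1}\le0.6\,t_h+O(1/R_h)$, so $t_h\to0$. Given $\zeta>0$, the additive term in (4) is therefore at least $(1-\zeta)/2$ from some fixed height $h_0$ onwards. Consequently $1/s_h\ge(1-\zeta)R_{h-h_0-1}/2$, and $R_{h-h_0-1}\sim R_h$. □

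**Theorem 1** *Assume (1) and $0<f\le g$, and fix $\delta>0$. If $N\le(1-\delta)N_c$, then the worst-case success probability of every method tends to zero.*

**Proof.** Let $h$ attain the maximum in (2), and put $D=\log(n/2^h)$. By (3), both $h$ and $D$ tend to infinity.

A *gadget* is a quartet tree with each leaf replaced by a complete tree of height $h$. Its central edge has mutation probability $f$, and all its other edges have $g$. We compare the resolutions $12|34$ and $13|24$. Let $x_1,\dots,x_4$ be independent copies of $\theta Y_h$. Relative to the product of the four subtree laws, the first resolution has density
$$\Pi=(1+x_1x_2)(1+x_3x_4)+(1-2f)(x_1+x_2)(x_3+x_4).$$
Exchanging $x_2$ and $x_3$ gives the density $\Pi'$ of the second, and
$$\Pi-\Pi'=2f(x_1-x_4)(x_2-x_3).$$

Both densities are averages of products $\prod_i(1\pm x_i)$. So they are at least $(1-\theta)^4$, and they equal $1+O(\sum_i|x_i|)$. With $a=\mathbb Ex_1^2$, Lemma 1 gives $a\le(1+o(1))/R_h$ and $\mathbb E|x_1|^3=o(a)$. Therefore $\alpha=\mathbb E\sqrt{\Pi\Pi'}$ satisfies
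$$1-\alpha=\frac12\,\mathbb E\frac{(\Pi-\Pi')^2}{(\sqrt\Pi+\sqrt{\Pi'})^2}=(2+o(1))f^2a^2\le\frac{(2+o(1))f^2}{R_h^2}.$$

We now use a standard change of measure (compare [12]). Let $\mathbb E_*$ refer to the density $\sqrt{\Pi\Pi'}/\alpha$, and put $\Lambda=\log(\Pi/\Pi')$. By symmetry $\mathbb E_*\Lambda=0$. The inequality $\sqrt{\Pi\Pi'}\,\Lambda^2\le4(\sqrt\Pi-\sqrt{\Pi'})^2$ gives $\mathbb E_*\Lambda^2\le8(1-\alpha)/\alpha$. If the two resolutions are equally likely, the least error probability with $N$ sites is
$$e_N=\tfrac12\alpha^N\,\mathbb E_*e^{-|\Lambda_1+\dots+\Lambda_N|/2}\ge\tfrac12\alpha^Ne^{-\sqrt{2N(1-\alpha)/\alpha}}\ge e^{-(1-\delta+o(1))D},$$
by Jensen's inequality.

Take $m=\lfloor n/2^{h+2}\rfloor\ge e^D/8$ gadgets, resolved independently and uniformly in these two ways. Identify one leaf of each with its own internal vertex of a path. Use the ends of the path, and further pendant edges on it, to obtain a binary tree with exactly $n$ leaves. Give the new edges probability $g$.

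Even if all states on the path are revealed, there remain $m$ independent copies of the testing problem above. The average success probability is thus at most $(1-e_N)^m\to0$. □

## 3 A MATCHING UPPER BOUND ON N

Fix $\delta>0$, and assume $N\ge(1+\delta)N_c$ and $f\le1/8$. We use two constants. The integer $k\ge2$ depends only on $\beta$ and is specified in Subsection 3.3. The number $0<\zeta<\min(\delta,1/100)$ is sufficiently small in terms of $\beta$ and $\delta$. In Subsections 3.1 and 3.2, implied constants may depend on $\beta$, $\delta$, $k$ and $\zeta$.

We first describe a test that two close trees can both pass only if they nearly coincide. Next we supply statistics with which the true tree passes. Finally we show how to find that tree in polynomial time.

### 3.1 DISTINGUISHING TREES BY LOCAL WINDOWS

In this subsection $\hat\rho_{PQ}$ is an arbitrary number attached to each unordered pair of disjoint rooted trees. Put
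$$\ell=\lceil\log_2(2/\zeta)\rceil,\qquad j=2k(2\ell+1),\qquad r=2^{j+2k+2}+2\ell,\qquad a_h=\frac{(1-\zeta)^2}{R_h+2\zeta R},$$
$$\mathcal S(a)=\{y\in[0,\infty)^4:\ y_1,y_2\ge a,\ \ y_3y_4\le(1-2f)^2y_1y_2\}.$$

In a rooted tree $U$, let $\operatorname{dist}_U$ count edges. If $U$ has all $n$ leaves, its two root edges count as one.

A *window* is a set of at least four disjoint nodes at pairwise distances at most $r$. Its *rank* $h$ is the integer part of $\log_2$ of the second largest size of a member. A member strictly larger than all the others is *idle*. Give a member $P$ the weight $\lambda_P=R^{-1/8}$ if $|\hat\rho_{PQ}|\ge R^{-1/4}$ for another member $Q$, and $\lambda_P=1$ otherwise. For disjoint sets $G,G'$ of members, put
$$\hat y(G,G')=\Big(\sum_{P\in G,\,Q\in G'}(\lambda_P\lambda_Q\hat\rho_{PQ})^2\Big)^{1/2},\qquad \omega_U(G,G')=\sum_{P\in G,\,Q\in G'}2^{2-\operatorname{dist}_U(P,Q)}.$$

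We say that $U$ *predicts* an ordered partition $(G_1,G_2,G_3,G_4)$ of the non-idle members if

- an edge of $U$ separates $G_1\cup G_2$ from $G_3\cup G_4$, and
- $\omega_U(G_1,G_2)$ and $\omega_U(G_3,G_4)$ are both at least $(1-\zeta)^2$.

The tree $U$ *passes the window test* if, for every window and every predicted partition, the point
$$\big(\hat y(G_1,G_2),\ \hat y(G_3,G_4),\ \hat y(G_1,G_3),\ \hat y(G_2,G_4)\big) \tag{5}$$
is at Euclidean distance less than $2fa_h$ from $\mathcal S(a_h)$.

**Lemma 2** *If $y\in\mathcal S(a)$ and $(y_3',y_4',y_1',y_2')\in\mathcal S(a)$, then $y$ and $y'$ are at distance at least $4fa$.*

**Proof.** Let $q_1,\dots,q_4$ be the ratios $y_1'/y_1$, $y_2'/y_2$, $y_3/y_3'$, $y_4/y_4'$. Their product is at most $(1-2f)^4$, and the squared distance is at least $a^2\sum_i(1-q_i)^2$. If some $q_i<1/2$, the sum exceeds $1/4\ge16f^2$. Otherwise it is at least $16f^2$ by Jensen's inequality, because $(1-e^t)^2$ is convex for $e^t\ge1/2$. □

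Call $U'$ *close to* $U$ if they have the same leaves and, for each node $u$ of $U'$, some cluster of $U$ contains $u$ and is contained in the $2k$-th ancestor of $u$. An ancestor beyond the root means the root.

**Theorem 2** *Suppose that $U'$ is close to $U$ and both pass the window test. Then every node of $U'$ of depth greater than $j$ is a cluster of $U$. If both trees have all $n$ leaves, with leaf 1 a child of the root, then $U'=U$.*

**Proof.** Suppose that one of the assertions fails. Let $u$ be a deepest node of $U'$ that is not a cluster of $U$, with children $A$ and $B$. Call *atoms* the nodes of $U'$ at the depth of $A$, together with the leaves of smaller depth. The atoms partition the leaves, and each is a rooted subtree of both trees.

Let $u_i$ be the $2ki$-th ancestor of $u$. Closeness gives clusters $K_i$ of $U$ with
$$u=u_0\subseteq K_1\subseteq u_1\subseteq K_2\subseteq u_2\subseteq\cdots.$$
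From each atom in $u_{2\ell+1}$, descend $\ell$ levels in all possible ways, stopping at leaves. Let $\mathcal W$ be the set of nodes reached. Since $u_{2\ell+2}$ contains at most $2^{j+2k+1}$ atoms, $\mathcal W$ has diameter at most $r$ in both trees.

We claim the following. Let $x$ be a non-root node that lies above the atoms, either within $K_1$ in $U$ or within $u_1$ in $U'$. Let $G,G'$ be the non-idle members of $\mathcal W$ in two different branches at $x$. Then, in that tree,
$$\omega(G,G')\ge(1-\zeta)^2. \tag{6}$$

Indeed, $\sum_{P\in G}2^{1-\operatorname{dist}(x,P)}$ is the probability that a non-backtracking random walk, started from $x$ into the branch of $G$, hits $G$. An idle member is not a leaf, so it is at distance at least $\ell+1$ and is hit with probability at most $2^{-\ell}$.

The only other way to miss $G$ is to escape upwards. If $u$ has depth greater than $j$, then $K_1\subsetneq K_3\subsetneq\dots\subsetneq K_{2\ell+1}\subseteq u_{2\ell+1}$. So in either tree an escape takes at least $\ell+1$ upward steps, and has probability at most $2^{-\ell}$. Otherwise both trees have all $n$ leaves, $\mathcal W$ covers them, and there is no escape. Each branch therefore contributes at least $1-\zeta$. The product of the two contributions is $\omega(G,G')$, which proves (6).

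The nodes $A,B$ are not siblings in $U$. We may thus assume that the parent of $A$ in $U$ does not contain $B$. Let $E\subseteq K_1$ be the sibling of $A$ in $U$; it is a union of atoms. Partition the non-idle members of $\mathcal W$ into those in $A$, those in $B$, those in $E$, and the rest. Call these classes $A,B,E,O$.

*The tree $U$ predicts $(A,E,B,O)$.* The edge above the parent of $A$ separates the classes as required. For $\omega_U(A,E)$, apply (6) at the parent of $A$. For $\omega_U(B,O)$, apply it at the parent of $B$, using $B$ and the branch that contains neither $A$ nor $B$.

*The tree $U'$ predicts $(A,B,E,O)$.* Use the edge above $u$, and apply (6) at $u$ for $\omega_{U'}(A,B)$. Among the maximal nodes of $U'$ contained in $E$, let $E'$ be one farthest from $u$. Its parent $x$ lies within $u_1$. Consider the branch at $x$ containing neither $E'$ nor $u$. If it held another such maximal node, that node would have to be the sibling of $E'$, contrary to maximality. So all members in this branch belong to $O$, and (6) bounds $\omega_{U'}(E,O)$.

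None of the four nodes at which we applied (6) is the root. If $u$ has depth greater than $j$, they lie within a proper cluster. In the remaining case, none of $A,B,E'$ is $\{1\}$ or its complement.

The rank and weights of $\mathcal W$ are the same for both trees. The two points (5) differ by exchanging the first two coordinates with the last two. By Lemma 2 they cannot both be at distance less than $2fa_h$ from $\mathcal S(a_h)$. This is a contradiction. □

### 3.2 ESTIMATING ANCESTRAL STATES

Given a block of $M$ sites, define a vector $F_P$ for each rooted tree $P$. For a leaf it is the observed sequence. If $P$ has children $A,B$, set
$$F_P=\Big(1-\tfrac12\langle F_A,F_B\rangle\Big)\frac{F_A+F_B}{\sqrt2}.$$
Since $(1-c/2)^2(1+c)\le1$ for $|c|\le1$, we have $\|F_P\|\le1$. The construction commutes with permuting the sites, and with negating all the data at any one site.

Put $\zeta'=\zeta/10$ and
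$$\phi(s)=\Big(\frac2{(1+3\zeta')R_{4/\zeta'+\log_2s}}\Big)^{1/2},\qquad \tau=\zeta'\theta\phi(n),\qquad M=\lceil100\zeta'/\tau^2\rceil.$$
The function $\log R_t$ is increasing and concave, so $\phi$ is decreasing and convex on $[1,\infty)$. Also $\phi(1)^2\le\zeta'/2$, $\phi(n)=\Theta(R^{-1/2})$ and $M=\Theta(R)$.

**Lemma 3** *For $v\ne v_0$, let $W$ be the last coordinate of $\sigma_vF_{T_v}$, and let $m_v=\mathbb EW$. Then $\mathbb EW^2\le1$ and, uniformly in $v$,*

1. $m_v\ge\phi(|T_v|)$;
2. $\mathbb EW^4=O(R^{3/4})$;
3. *the conditional mean of $W$ given the first $M-1$ sites has variance $O(m_v)$.*

**Proof.** The vector $\sigma_vF_{T_v}$ depends only on the edge signs in $T_v$, and its coordinates are exchangeable. Hence $\mathbb EW^2\le1$, and $\langle\sigma_v,F_{T_v}\rangle$ has mean $m_v$. Let $V_v$ be its variance.

*Part 1.* We prove by induction that $m_v\ge\phi(|T_v|)$ and $V_v\le\tau m_v$. Both hold at a leaf. Let $v$ have children $a,b$, and put $\theta_a=e^{-d(v,a)}$ and $\theta_b=e^{-d(v,b)}$. The vectors $U=\sigma_vF_{T_a}$ and $U'=\sigma_vF_{T_b}$ are independent and exchangeable. Let $x,y$ be their coordinate averages, with means $\bar x=\theta_am_a$ and $\bar y=\theta_bm_b$.

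Both means are at least $\theta\phi(n)$, so $1/M\le0.01\tau\min(\bar x,\bar y)$. Hence
$$\operatorname{Var}x\le\theta_a^2V_a+1/M\le1.01\tau\bar x,$$
and similarly for $y$. Given the multisets of coordinates of $U$ and $U'$, the variable $c=\langle U,U'\rangle$ has mean $xy$ and variance at most $1/(M-1)$. So, with $\Psi(x,y)=(1-xy/2)(x+y)/\sqrt2$,
$$m_v=\mathbb E\Psi,\qquad V_v\le\operatorname{Var}\Psi+1/M.$$
Put $w=1-\bar x\bar y/2\in[1/2,1]$. Then
$$m_v=\frac{w(\bar x+\bar y)-\frac12(\bar y\operatorname{Var}x+\bar x\operatorname{Var}y)}{\sqrt2}\ge\frac{\bar x+\bar y}{\sqrt2}(w-\zeta'\bar x\bar y)\ge0.7\,w(\bar x+\bar y). \tag{7}$$

Let $s=|T_v|$ and $z=(\bar x+\bar y)/2$. By convexity, $z\ge z_0:=\theta\phi(s/2)$. By (7), $m_v\ge\sqrt2\,z(1-(\frac12+\zeta')z^2)$. This expression is concave in $z$ and exceeds $\phi(s)$ at $z=1$. At $z=z_0$ its inverse square is at most
$$\frac{1+(1+3\zeta')z_0^2}{2z_0^2}=\frac{\kappa}{\phi(s/2)^2}+\frac{1+3\zeta'}2=\frac1{\phi(s)^2}.$$
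Thus $m_v\ge\phi(s)$.

For the variance, write $\Psi(x,y)-\Psi(\bar x,y)=(x-\bar x)G(x,y)/\sqrt2$, where $G=1-(x+\bar x)y/2-y^2/2$. On $[-1,1]^2$ we have $|G(x,\bar y)|\le w+1/8$ and $|\partial G/\partial y|\le2$. Since $\operatorname{Var}y=o(1)$, the mean of $G^2$ over $y$ is at most $(w+0.14)^2\le1.3w$. The Efron–Stein inequality $\operatorname{Var}\Psi\le\mathbb E\operatorname{Var}(\Psi|y)+\mathbb E\operatorname{Var}(\Psi|x)$ [3] now gives
$$V_v\le0.65\,w(\operatorname{Var}x+\operatorname{Var}y)+1/M\le0.67\,w\tau(\bar x+\bar y)\le\tau m_v.$$
This completes the induction. It also shows that $c$ has mean $\bar x\bar y\ge0$ and variance $O(R^{-1/2})$.

*Part 2.* Put $q_v=\mathbb EW^4/M$, $u=U/\sqrt M$ and $u'=U'/\sqrt M$. Then
$$q_v=\tfrac14\,\mathbb E\Big[(1-c/2)^4\sum_i(u_i+u_i')^4\Big].$$
The sum is at most 16, and $(1-c/2)^4\le1+5|c-\mathbb Ec|$. The mixed terms in the sum total at most $7\sum_i(u_i^2|u_i'|+|u_i|u_i'^2)$, whose mean is at most $14/\sqrt M$. Hence $q_v\le(q_a+q_b)/4+O(R^{-1/4})$. At a leaf $q_v=1/M$, so $q_v=O(R^{-1/4})$ everywhere.

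*Part 3.* Let $\nu_v$ be the variance in question; it is zero at a leaf. By exchangeability, $W-w(U_M+U_M')/\sqrt2$ has second moment at most $\frac12\operatorname{Var}c$. The conditional means of $U_M$ and $U'_M$ are independent, with variances $\theta_a^2\nu_a$ and $\theta_b^2\nu_b$. Therefore
$$\nu_v\le0.6\,w(\theta_a\nu_a+\theta_b\nu_b)+O(R^{-1/2}).$$
Comparing this with (7), and using $m_v\ge\phi(n)$, gives $\nu_v=O(m_v)$ by induction. □

Set aside $J=\lfloor\zeta N_c/M\rfloor$ disjoint *training blocks* of $M-1$ sites each. By (3), $J$ is at least a constant times $R\log n$. The remaining $N'\ge(1+\delta-\zeta)N_c$ sites are the *testing sites*.

For a rooted tree $P$ and a pattern $\chi$, append $\chi$ to a training block, compute the last coordinate of $F_P$, and clip it to $[-R^{0.45},R^{0.45}]$. Let $Z_P(\chi)$ be the average of the results over the $J$ blocks, divided by $\sqrt{1+\zeta'}$. Then $Z_P$ is an odd function of the states at the leaves of $P$.

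**Lemma 4** *With probability $1-o(1)$, the training sites are such that every $P=T_v$, $v\ne v_0$, satisfies, at a fresh site,*
$$\mathbb EZ_P^2\le1,\qquad \mu_P:=\mathbb E[\sigma_vZ_P]\ge\Big(\frac2{R_{\log_2|P|}+\zeta R}\Big)^{1/2}.$$

**Proof.** Let $\widetilde W$ be the clipped version of $W$. By Lemma 3, $\mathbb E|W-\widetilde W|=O(R^{-0.6})=o(m_v)$ and $\mathbb E(W-\widetilde W)^2=O(R^{-0.15})$.

The conditional mean of $\widetilde W$ given a training block is thus bounded by $R^{0.45}$, has mean $(1+o(1))m_v$, and has variance $O(R^{0.45}m_v)$. The conditional second moment lies in $[0,R^{0.9}]$ and has mean at most 1.

By Bernstein's inequality, the averages of these quantities over the blocks are at least $(1-\zeta')m_v$ and at most $1+\zeta'$, respectively. The exceptional probability is $\exp(-cR^{0.05}\log n)$ for some constant $c>0$, which permits a union bound over $v$. Convexity gives $\mathbb EZ_P^2\le1$, and $2/\mu_P^2\le(1+7\zeta')(R_{\log_2|P|}+o(R))$. □

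From now on we condition on such training sites. Let $X_P$ be the vector of values of $Z_P$ at the testing sites, replaced by zero if its norm exceeds 2. In the window test we use
$$\hat\rho_{PQ}=\langle X_P,X_Q\rangle.$$
For disjoint $P=T_u$ and $Q=T_v$, the variables $\sigma_uZ_P$, $\sigma_u\sigma_v$ and $\sigma_vZ_Q$ depend on disjoint sets of edge signs. Hence
$$\rho_{PQ}:=\mathbb E[Z_PZ_Q]=\mu_P\mu_Qe^{-d(u,v)}.$$

**Theorem 3** *With probability $1-o(1)$, every $T_v$ passes the window test, and*
$$|\hat\rho_{PQ}-\rho_{PQ}|\le C_0f/R \tag{8}$$
*for all disjoint nodes $P,Q$ of $T_{v_0}$. Here $C_0$ depends only on $\beta$.*

**Proof.** Bernstein's inequality, with (3) and $|Z_P|\le R^{0.45}$, shows that with probability $1-o(1)$ no vector $X_{T_v}$, $v\neq v_0$, is replaced by zero and (8) holds. We may therefore ignore replacements. It suffices to treat the windows of $T_{v_0}$.

Fix a window of rank $h$. Call a choice of weights from $\{1,R^{-1/8}\}$ *fair* if $\lambda_P\lambda_Q\rho_{PQ}\le R^{-1/8}$ for all pairs, and $\lambda_P\mu_P\ge R^{-3/8}/2$ whenever $\lambda_P\ne1$. On the event (8) the actual weights are fair. Fairness does not depend on the testing sites, and there are $O(1)$ choices, so we fix a fair choice.

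Let $y$ be the point (5) for a predicted partition, computed from $\rho$ in place of $\hat\rho$. Every non-idle member has $(\lambda_P\mu_P)^2\ge2/(R_h+2\zeta R)$. Also $\theta^{2i}=(1+o(1))2^{-i}$ for $i\le r$. The conditions on $\omega$ therefore give $y_1,y_2\ge a_h$. For $P_i\in G_i$, the separating edge gives
$$\rho_{P_1P_3}\rho_{P_2P_4}\le(1-2f)^2\rho_{P_1P_2}\rho_{P_3P_4}.$$
Inserting the weights, squaring and summing, we get $y\in\mathcal S(a_h)$.

By the triangle inequality, it is now enough that the vector $\Delta=(\lambda_P\lambda_Q(\hat\rho_{PQ}-\rho_{PQ}))$, indexed by the pairs in the window, have Euclidean length less than $2fa_h$.

Consider the matrix of second moments of the variables $\lambda_P\lambda_QZ_PZ_Q$. Its diagonal entries are at most 1. If two pairs share one member, their entry is at most the weighted correlation of the other two members. If they are disjoint, it is a product of two weighted correlations, for the pairing of the four members by edge-disjoint paths. By fairness, the largest eigenvalue is at most $1+o(1)$.

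The summands are $O(R^{0.9})$, and $R^{0.9}fa_h=o(1)$. Bernstein's inequality, applied in each direction of a fixed, sufficiently fine net on the unit sphere, gives
$$\mathbb P[\,|\Delta|\ge2fa_h\,]=O\big(e^{-2(1-\zeta)N'f^2a_h^2}\big).$$
By (2) and (3),
$$(R_h+2\zeta R)^2\big(\log(n/2^h)+\zeta\log n\big)\le(1+3\zeta/c_\beta)\,2f^2N_c.$$
So, if $\zeta$ is small enough in terms of $\beta$ and $\delta$, the probability above is $O(2^hn^{-1-\zeta})$.

A window of rank $h$ lies within distance $r+1$ of a node whose children both have at least $2^h$ leaves. There are fewer than $n/2^h$ such nodes, since they are the branch points of a subtree with at most $n/2^h$ ends. Hence there are $O(n/2^h)$ windows of rank $h$. The total failure probability is $O(n^{-\zeta}\log n)$. □

### 3.3 RECONSTRUCTING THE WHOLE TREE

The procedure assembles larger trees from smaller ones. It must also handle trees that are not subtrees of $T$, and it has too few sites to check all of them to the accuracy of a single edge. It checks them at a coarser scale $L$ and leaves the rest to the window test. Put
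$$C_1=10\sqrt{11/c_\beta},\qquad \eta=100C_1f,\qquad L=2500\eta,\qquad k=2^{\lceil2L/f\rceil}.$$
Note that $k$ depends only on $\beta$.

**Stacks.** A *stack* is either a single leaf, or a rooted tree $C$ with between 2 and $k$ distinguished nodes, its *parts*, which partition its leaves and are themselves given as stacks. Write $C^-$ and $C^+$ for the leftmost and rightmost parts. A leaf counts as its own only part.

The *opposite* $Q^*$ of a part $Q$ is $C^+$ if $Q$ lies under the left child of the root, and $C^-$ otherwise. A part is always considered together with the stack to which it belongs.

The *name* of a rooted tree is the pair formed by its leftmost and rightmost leaves. The *top* of a stack is its tree with each part replaced by its name. The *type* of a stack consists of its top and the tops of its parts. The *label* of $C$ consists of the names of $C^-$ and $C^+$. There are $n^{O(k^2)}$ types, but at most $n^4$ labels.

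**Cones.** The next notions refer to $T$ and are used only in the analysis. The *tip* $x(Q)$ of a part is the median in $T$ of the two leaves in its name and the leftmost leaf of $Q^*$. For a non-leaf part, let $\gamma_Q(y)$ be the distance from $x(Q)$ to the path between $x(Q^*)$ and $y$. Its *cone* is
$$K(Q)=\{y:\gamma_Q(y)\le L\}.$$
This is a clade, with root within $L$ of $x(Q)$, provided $x(Q^*)\notin K(Q)$. A leaf is its own tip and cone.

The *territory* $\Omega(C)$ is the union of the cones of the parts of $C$. It is determined by the type. The territory of the label of $C$ is $K(C^-)\cup K(C^+)$, and it is determined by the label.

Two stacks $S,S'$ form a *checked pair* of $C$ if they are parts of different parts of $C$, or if they are $Q^-,Q^+$ for a non-leaf part $Q$. Leaves are *valid*. Another stack is *valid* if

- its parts are valid;
- every checked pair has disjoint cones;
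- every non-leaf part satisfies $x(Q^*)\notin K(Q)$ and $\Omega(Q)\subseteq K(Q)$.

By induction, the leaves of a valid stack lie in its territory.

**Probes.** The procedure assigns to some labels a vector, called a *probe*, which never changes afterwards. The probe of a leaf is its testing sequence. The *triple* of a non-leaf part $Q$ consists of the probes of the labels of $Q^-$, $Q^+$ and $(Q^*)^-$. The triple of a leaf consists of three copies of its probe.

For a triple $(Y_1,Y_2,Y_3)$, put
$$\hat z_1=\left|\frac{\langle Y_1,Y_2\rangle\langle Y_1,Y_3\rangle}{\langle Y_2,Y_3\rangle}\right|^{1/2},$$
and define $\hat z_2,\hat z_3$ symmetrically. The triple is *strong* if these numbers are defined and at least $1/(10\sqrt R)$. For parts $S,S'$ with strong triples, put
$$\hat d(S,S')=-\log\ \operatorname*{median}_{i}\ \operatorname*{median}_{i'}\ \frac{|\langle Y_i,Y'_{i'}\rangle|}{\hat z_i\hat z'_{i'}}.$$

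Suppose that $S$ is not a leaf, and that all three distances in
$$\hat\gamma=\tfrac12\big(\hat d(S,S^*)+\hat d(S,S')-\hat d(S^*,S')\big)$$
are at most 3. Then $S'$ is *seen inside* $S$ if $\hat\gamma\le L/2$, and *seen outside* $S$ if $\hat\gamma\ge3L$. By convention everything is seen outside a leaf.

A non-leaf stack $C$ is *accepted* if the following four conditions hold.

- **(A1)** The members of each checked pair are seen outside each other.
- **(A2)** Every part has a strong triple.
- **(A3)** For each non-leaf part $Q$ and each part $S$ of $Q$: $S$ is seen inside $Q$, $Q^*$ is seen outside $Q$, and both $Q$ and $Q^*$ are seen outside $S$.
- **(A4)** $\langle X_{C^-},X_{C^+}\rangle\ge1/(2R)$.

Below, "first" refers to fixed lexicographic orders on trees and stacks.

**Procedure $\Phi$**

> **Step 1.** Start a list with the $n$ leaves.
>
> **Step 2.** Perform $n$ rounds. In each, find all accepted stacks whose parts are on the list, and then do the following.
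>
> (a) For each label that has no probe but belongs to an accepted two-part stack, take the first such stack $C$ and assign the probe $(X_{C^-}+X_{C^+})/2$.
>
> (b) For each type, take the accepted stacks of that type with the most leaves. Discard those whose trees fail the window test. For each of the first $n$ distinct trees that remain (or all, if there are fewer), add its first remaining stack to the list.
>
> **Step 3.** If a listed stack has $n$ leaves, with leaf 1 a child of its root, output its unrooted tree. Otherwise output `fail`.

If $C$ is accepted, so is the two-part stack with parts $C^-,C^+$. Hence the label of every listed stack has a probe, and all the triples required are available.

The list has size $n^{O(k^2)}$. Each window test consists of $O(n)$ semialgebraic conditions of bounded size. So $\Phi$ uses a number of real arithmetic operations polynomial in $nN$.

The listed stacks depend on the sites with which they are later tested. The next lemma deals with this dependence. Call a vector *local* to a fixed vertex set $\Omega$ if it is a function of the testing data at the leaves in $\Omega$, and this function commutes with permuting the sites and with negating all the data at any one site.

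Say that $u,v$ *separate* $\Omega,\Omega'$ if $\Omega\subseteq T(u|v)$ and $\Omega'\subseteq T(v|u)$, or if $u=v$ and the two sets lie in different branches at $u$.

**Lemma 5** *Let $X,X'$ be local to sets separated by $u,v$, with norms at most 2 and coordinates bounded by $R^{0.45}$. For fixed $A\ge1$, with probability at least $1-n^{-A}$,*
$$\big|\langle X,X'\rangle-e^{-d(u,v)}\langle X,\sigma_u\rangle\langle X',\sigma_v\rangle\big|\le10\sqrt{A/c_\beta}\;f/R. \tag{9}$$

**Proof.** By locality, $\sigma_uX$, $\sigma_vX'$ and $\xi=\sigma_u\sigma_v$ depend on disjoint sets of edge signs, and the first two are exchangeable. Condition on their multisets of coordinates, $(a_i)$ and $(b_i)$. Then $N'\langle X,X'\rangle$ has the law of $\sum_ia_ib_{\pi(i)}\xi_i$, where $\pi$ is a uniform permutation.

The permanent inequality of Carlen, Lieb and Loss [4, Theorem 1.1] states that, for nonnegative numbers $m_{ii'}$,
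$$\mathbb E\prod_im_{i\pi(i)}\le\prod_i\Big(\frac1{N'}\sum_{i'}m_{ii'}^2\Big)^{1/2}.$$
Take $m_{ii'}=\mathbb E\exp(ta_ib_{i'}\xi_1)$. Together with Jensen's inequality and the inequality of arithmetic and geometric means, this gives
$$\mathbb Ee^{tN'\langle X,X'\rangle}\le\big(\mathbb Ee^{2tY}\big)^{N'/2},$$
where $Y=a_Ib_{I'}\xi_1$ with independent uniform indices $I,I'$. Thus Bernstein's bound holds as for $N'/2$ independent copies of $Y$.

The mean of $Y$ is the term subtracted in (9). Also $\mathbb EY^2\le16$ and $|Y|\le R^{0.9}$. By (3), the failure probability is at most $2\exp(-50A\log n/(32+o(1)))\le n^{-A}$. □

**Theorem 4** *For every $\beta\ge0$ there is $f_0(\beta)>0$ with the following property. Assume (1) and $0<f=f(n)\le f_0(\beta)$, and fix $\delta>0$ and $\epsilon\in(0,1)$.*

*(1) If $N\ge(1+\delta)N_c$, then $\Phi$, given $f,g,\beta,\delta$, returns $T$ with probability $1-o(1)$, uniformly over all binary trees and all $p_e\in[f,g]$. Consequently $N_\epsilon(n)\sim N_c$.*

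*(2) If $4\sqrt2\,(g-p^*)\log_2n\to b\in\mathbb R$, then*
$$N_\epsilon(n)\sim\frac{\Gamma(b)\log^3n}{2f^2\log^22},\qquad \Gamma(b)=\max_{0\le x\le1}(1-x)\Big(\frac{e^{bx}-1}b\Big)^2,\qquad \Gamma(0)=\frac4{27}.$$

*(3) If $(p^*-g)\log n\to\infty$, then*
$$N_\epsilon(n)\sim\frac{\log n}{64f^2(p^*-g)^2}.$$

**Proof.** Define the *ideal run* to be $\Phi$ with every invalid stack discarded before it is tested. We analyse this run and show that the actual run agrees with it.

*Concentration.* In the ideal run, the stacks of a given type added in a given round depend only on the data in the territory of that type. Likewise, whether and when a label receives a probe, and which probe it receives, depend only on the data in its territory.

Both statements follow by induction on the round. The iterated parts of a valid stack, and their labels, have territories inside the territory of the stack. The tests use only the probes of these labels and the data at the leaves of the stack. Finally, stacks compete only with stacks that have the same territory.

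All decisions depend on the testing data only through inner products. So each probe is local to the territory of its label. For a fixed type, round and position among the additions, the vector $X_C$ of the stack added is local to the territory of that type. We take these vectors to be zero when they are undefined.

Apply Lemma 5 with $A=11$ to the at most $4n^{10}$ choices of two labels and two separating vertices. Apply it with $A=O(k^2)$ to the listed stacks, including the leaves. With probability $1-o(1)$, whenever $u,v$ separate the two territories, the left side of (9) is at most
$$C_1f/R\ \text{ for two probes},\qquad C_2f/R\ \text{ for two listed stacks}. \tag{10}$$
Here $C_2$ depends only on $\beta$. Probes are attached to labels, and not to types, so that $C_1$ does not depend on $k$.

Choose $f_0\le1/8$ so that $4L$, $C_0f$ and $C_2f$ are at most $1/10$. Assume from now on that (10) and the conclusions of Theorem 3 hold.

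*Distances between tips.* Call the triple of a non-leaf part $Q$ *proper* if the territories of its three probes lie in the three different branches at $x(Q)$. Triples of leaves are also proper.

For a strong proper triple put $z_i=|\langle Y_i,\sigma_{x(Q)}\rangle|$. Since $\hat z_i\hat z_{i'}=|\langle Y_i,Y_{i'}\rangle|$, (10) gives $|z_iz_{i'}/(\hat z_i\hat z_{i'})-1|\le\eta$ for $i\ne i'$. Hence $|z_i/\hat z_i-1|\le2\eta$.

Take two strong proper triples, with tips $u$ and $v$. Whenever $u,v$ separate two of their probes, the corresponding ratio in the definition of $\hat d$ is within $6\eta$ of $e^{-d(u,v)}$. If $u\ne v$, this covers all ratios outside one row and one column. If $u=v$ is internal, it covers two ratios in every row. If $u=v$ is a leaf, all ratios equal 1. In each case the iterated median is within $6\eta$ of $e^{-d(u,v)}$. Thus
$$|\hat d-d(u,v)|\le L/10\quad\text{if }\min(\hat d,d(u,v))\le3. \tag{11}$$
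For a non-leaf $S$, it follows that $\gamma_S(x(S'))\le L$ if $S'$ is seen inside $S$, and $\gamma_S(x(S'))>2L$ if $S'$ is seen outside $S$.

*The two runs agree.* Suppose that they agree before some round, and that $C$ is accepted in that round. We show that $C$ is valid and that its parts have proper triples. By induction the parts of $C$ are valid, and their own parts have strong proper triples.

Let $S,S'$ be a checked pair of non-leaves. By (A1), each tip lies outside the other cone, and the tips are more than $2L$ apart. The path between the tips leaves each cone within distance $L$ of its own tip, so the cones are disjoint. If one member is a leaf, disjointness follows directly from (A1), and two distinct leaves need no check.

In particular, for a non-leaf part $Q$, the cones of $Q^-$, $Q^+$ and $(Q^*)^-$ are pairwise disjoint clades. They contain the three leaves that define $x(Q)$, so they lie in the three branches at $x(Q)$. The triple of $Q$ is therefore proper, and it is strong by (A2).

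Now (A3) gives $x(Q^*)\notin K(Q)$, and $x(S)\in K(Q)$ for each part $S$ of $Q$. If $S$ is not a leaf, it gives further
$$x(S)\in K(Q)\cap K(S),\qquad x(Q)\in K(Q)\setminus K(S),\qquad x(Q^*)\notin K(Q)\cup K(S).$$
Two clades of a tree cannot cross, so $K(S)\subseteq K(Q)$. Hence $C$ is valid, and the runs agree in this round also.

*Valid stacks on a true cluster are close to the truth.* Let $C$ be valid, with the same leaves as $T_v$. Suppose either that $v\ne v_0$ and $\Omega(C)\subseteq T_v$, or that $v=v_0$ and leaf 1 is a child of the root of $C$. We claim that $C$ is close to $T_v$.

In both cases every cone of an iterated part, other than $\{1\}$, avoids leaf 1, and its leaves form a cluster of $T_v$. The stack $C$ contains every leaf in its territory. This property passes to its parts, because their territories are disjoint subsets of $\Omega(C)$, and so to all iterated parts. Thus, whenever $Q$ is a part of a stack $P$ occurring in $C$, the leaves of $K(Q)$ form a cluster of $T_v$ between $Q$ and $P$. Every top has height less than $k$, and the claim follows.

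*The true subtrees are listed.* Give each non-leaf $T_v$ a *canonical* stack structure. Its parts are the canonical stacks $T_w$, where $w$ is the first vertex on a downward path that is a leaf or is at distance at least $4L$ from $v$. Edges of $T$ have lengths between $2f$ and $0.4$. So there are at most $k$ parts, and $d(v,w)\le1/2$.

The tip of the part $T_w$ is $w$. Its cone contains $T_w$ and lies under one child of $v$. Hence the leaves in the canonical territory are exactly those of $T_v$.

Suppose that the canonical label of $T_v$, $v\ne v_0$, has a probe $Y$. Then
$$|\langle Y,\sigma_v\rangle|\ge\frac1{2\sqrt R}. \tag{12}$$
This is clear for a leaf. Otherwise $Y=(X_P+X_{P'})/2$ for two listed stacks whose territories lie under different children of $v$. By (A4) and (10), $\langle X_P,\sigma_v\rangle\langle X_{P'},\sigma_v\rangle\ge1/(4R)$, which implies (12).

We prove by induction on the height of $v$ that, after that many rounds, the list contains a stack with tree $T_v$ and canonical type. Assemble $C$ from such stacks for the canonical parts of $T_v$. Then $C$ has canonical type, and the parts of its parts have canonical labels.

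The triple of a non-leaf part $T_w$ comes from three nodes $w_i$, which lie in different branches at $w$ and within distance $3/2$ of it. By (12), the numbers $z_i'=e^{-d(w,w_i)}|\langle Y_i,\sigma_{w_i}\rangle|$ are at least $0.11/\sqrt R$. By (10), $|\langle Y_i,Y_{i'}\rangle|$ is within a factor $1\pm\eta$ of $z_i'z_{i'}'$. So the triple is strong and proper, and (A2) holds.

All tips occurring in (A1) and (A3) are within distance 2 of each other. Where "inside" is required, the true value of $\gamma$ is 0. Where "outside" a non-leaf is required, it is at least $4L$. So (11) gives (A1) and (A3). Lemma 4 and (8) give
$$\langle X_{C^-},X_{C^+}\rangle\ge\frac{2e^{-1}}{(1+\zeta)R}-\frac1{10R}>\frac1{2R},$$
which is (A4). Thus $C$ is accepted.

Every accepted stack of the same type is valid and has the same territory. Those with the most leaves therefore have exactly the leaves of $T_v$, and they are close to $T_v$. By Theorem 3, $T_v$ passes the window test. By Theorem 2, any other of these trees that passes is built from at most $2^{j+1}$ nodes of $T_v$ that partition its leaves. The number of such trees is bounded in terms of $j$, so it is less than $n$. Step 2(b) therefore lists a stack with tree $T_v$ and canonical type, completing the induction.

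*The output.* Taking $v=v_0$ shows that Step 3 finds a stack. Whichever stack it finds is close to $T_{v_0}$ and passes the window test. By Theorem 2 its tree is $T_{v_0}$. With Theorem 1, this proves Part (1).

Finally, $\log\kappa=(4\sqrt2+o(1))(g-p^*)$. In Part (2), $R_{x\log_2n}/\log_2n\to(e^{bx}-1)/b$ uniformly on $[0,1]$, where the limit means $x$ if $b=0$. In Part (3), $R_h\le1/(1-\kappa)$ for all $h$, with asymptotic equality for some $h=o(\log n)$. Substituting in (2) gives both formulas. □

## 4 CONCLUSION

(1) At $g=p^*$ the maximum in (2) is attained at $h\sim\frac23\log_2n$. In the hard instances of Theorem 1, the obstacle is a family of about $n^{1/3}$ short edges, each surrounded by subtrees with about $n^{2/3}$ leaves. Deeper edges are harder individually, but there are too few of them.

(2) Theorem 1 holds for all $f\le g$, whereas Theorem 4 requires $f\le f_0(\beta)$. The serious restriction comes from the coarse search in Subsection 3.3. We do not know whether the same threshold holds for larger $f$. Nor does our proof cover the case $(g-p^*)\log n\to\infty$.

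(3) The degree of the running time depends only on $\beta$, but it is very large, and the value of $f_0$ given by the proof is very small. It would be of interest to know whether a practical method attains the same constant.
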